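# Minimax Duality for Uniformly Differentiable *B*-vex–*B*-cave *n*-Set Functions: The Exact Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

We study functions $L(S,T)$ of two tuples of sets in a separable finite atomless measure space that are $B$-vex in $S$ and $B$-cave in $T$. Suppose that the first-order remainder of $L$ at distance $\delta$ is uniformly $O(\omega(\delta))$, where $\omega(\delta)=o(\delta)$. We prove that this forces $\inf_S\sup_TL=\sup_T\inf_SL$ if and only if
$$\liminf_{\delta\to0}\frac{\omega(\delta)}{\delta^{3/2}\sqrt{\log(1/\delta)}}=0 .$$
The kernels $B$ need only be positive, and no compactness assumption is made. Special cases concern certain fractional games, programs with a continuum of constraints, and $L_1$-valued measures.

## 1. INTRODUCTION

Morris [13] introduced a differential calculus for set functions on an atomless measure space and used it to obtain multiplier rules and duality. Corley [8] carried the theory over to $n$-set functions, and Zalmai [19] weakened its convexity hypotheses. Bector and Singh [6], working with the $B$-vex functions of [5], proved duality and saddle point theorems for multiobjective programs. In these saddle point theorems one player chooses sets and the other chooses finitely many multipliers. Although [6] defines $B$-cave as well as $B$-vex $n$-set functions, it does not play one against the other. We ask whether a differentiable function that is $B$-vex in $S$ and $B$-cave in $T$ satisfies the minimax equality when both players choose sets.

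Some hypothesis is needed. On a probability space the function $\mu(S\Delta T)$ is affine in each variable and has upper value $1$ and lower value $0$. It is not differentiable as a $2$-set function, however, so it does not settle the question.

The closest earlier results concern the removal of randomization. Dvoretzky *et al.* [10] and Aumann *et al.* [2] purify mixed strategies, exactly or approximately, when the payoff is an expectation and the information is suitably atomless. For a single minimizer, Manns *et al.* [12] relate descent over sets to a relaxed problem under a compactness assumption on the derivative. Azrieli and Shmaya [4] treat games of $N$ players with a fixed number of strategies. They find pure approximate equilibria when each player's influence on another is $o((N\log N)^{-1/2})$, and give a random matrix counterexample at order $N^{-1/2}$. If each cell of a partition of mesh $\delta=1/N$ is regarded as a player, their sufficient condition corresponds to a remainder $o(\delta^{3/2}/\sqrt{\log(1/\delta)})$. Their theorem does not cover deviations finer than the partition.

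We show that the threshold for $n$-set functions is $\delta^{3/2}\sqrt{\log(1/\delta)}$. If the remainder is uniformly of smaller order, the minimax equality holds for arbitrary positive kernels (Theorem 5.1). At the threshold it fails for a function built from white noise that is affine in each variable (Theorem 5.3). For kernels bounded away from zero we also estimate the gap (Theorem 5.2). To our knowledge no minimax theorem of this kind has been given before.

Section 3 extends $L$ to $[0,1]$-valued functions, where a saddle point exists. Section 4 rounds such functions to sets while nearly preserving the opponent's derivative at prescribed points; the threshold arises there. Section 5 passes from prescribed points to all replies of the opponent.

## 2. NOTATION, DEFINITIONS, AND PRELIMINARIES

Let $(X,A,\mu)$ be a finite atomless measure space whose space $L_1$ is separable. We normalize $\mu(X)=1$. For $R,S\in A^n$ and $h\in L_1^n$ put
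$$d(R,S)=\Big[\sum_{i=1}^n\mu^2(R_i\Delta S_i)\Big]^{1/2},\qquad \langle h,I_S\rangle=\sum_{i=1}^n\int_{S_i}h_i\,d\mu .$$
For $0<\delta<1$ put
$$\theta(\delta)=\delta^{3/2}\sqrt{\log(1/\delta)} .$$
The letter $C$ denotes absolute constants, not necessarily the same at each occurrence.

**DEFINITION 2.1** [8, 13]. A function $F:A^n\to\mathbb R$ is *differentiable* if for every $S$ there is $DF(S)\in L_1^n$ such that
$$W_F(S,R)=F(R)-F(S)-\langle DF(S),I_R-I_S\rangle$$
is $o(d(S,R))$ as $d(S,R)\to0$.

**DEFINITION 2.2.** For differentiable $F$ set
$$w_F(\delta)=\sup\{|W_F(S,R)|:d(S,R)<\delta\},\qquad \kappa(F)=\liminf_{\delta\to0}\frac{w_F(\delta)}{\theta(\delta)} .$$
We call $F$ *uniformly differentiable* if $w_F(\delta)=o(\delta)$.

**DEFINITION 2.3** [6]. A differentiable $F$ is *$B$-vex*, with kernel $B:A^n\times A^n\to(0,\infty)$, if
$$B(R,S)[F(R)-F(S)]\ge\langle DF(S),I_R-I_S\rangle\qquad\text{for all }R,S.$$
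It is *$B$-cave* if $-F$ is $B$-vex. The case $B\equiv1$ defines *convex* and *concave* functions.

**DEFINITION 2.4.** Let $L:A^n\times A^m\to\mathbb R$ be differentiable as an $(n+m)$-set function. We call $L$ a *$B$-saddle function* if each $L(\cdot,T)$ is $B$-vex and each $L(S,\cdot)$ is $B$-cave. Every one of these functions may have its own kernel. For $0\le b\le1$, we say that $L$ has *order $b$* if all the kernels can be taken $\ge b$. Thus every $B$-saddle function has order $0$.

We consider the pair of problems
$$\text{(P)}\quad\underset{S\in A^n}{\text{minimize}}\ \sup_{T\in A^m}L(S,T),\qquad\qquad\text{(D)}\quad\underset{T\in A^m}{\text{maximize}}\ \inf_{S\in A^n}L(S,T),$$
and write $\operatorname{gap}(L)=\inf(\mathrm P)-\sup(\mathrm D)\ge0$. A uniformly differentiable $L$ is bounded, by Lemma 3.1 below. Its gap vanishes exactly when for each $\varepsilon>0$ there is a pair $(S^*,T^*)$ with
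$$L(S^*,T)-\varepsilon\le L(S^*,T^*)\le L(S,T^*)+\varepsilon\qquad\text{for all }S,T.$$

We shall use three known results.

**THEOREM 2.1** (Sion [17]). *A real function on a product of two nonempty compact convex sets in topological vector spaces has a saddle point if it is quasiconvex and lower semicontinuous in the first variable, and quasiconcave and upper semicontinuous in the second.*

**THEOREM 2.2** (Talagrand [18]; see also [11, Theorem 1.2]). *For $U\subset\{0,1\}^M$ let $h_U(x)$ be the number of neighbours of $x$ outside $U$ if $x\in U$, and $0$ otherwise. Under the uniform probability,*
$$\mathbb E\sqrt{h_U}\ge\sqrt2\,\mathbb P(U)(1-\mathbb P(U)).$$

**THEOREM 2.3** (Efron–Stein; see [7, Chapter 3]). *If a function of finitely many independent random variables changes by at most $c_j$ when the $j$th variable is changed, then its variance is at most $\frac12\sum c_j^2$.*

It is convenient to regard a tuple of sets as a single set. Let $X_1$ be the disjoint union of $n$ copies of $X$, each with measure $\mu/n$. Let $X_2$ be that of $m$ copies, each with measure $\mu/m$. Call the resulting measure on $X_1\sqcup X_2$ by the name $\nu$, so that $\nu(X_1)=\nu(X_2)=1$. Up to the end of the proof of Theorem 5.2, norms, pairings and derivatives refer to $\nu$.

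Let $K_i$ be the set of measurable functions $X_i\to[0,1]$, modulo null sets, and let $K=K_1\times K_2$. Then $L$ is a function on the set $K^0$ of indicators in $K$. On $K_i$ the $L_1$ and $L_2$ norm topologies agree, and $K_i$ is weakly compact in $L_2$.

A *modulus* is a nondecreasing function $w:(0,\infty)\to[0,\infty]$ with $w(\delta)=o(\delta)$. A function $F$ on $K^0$, $K$ or $K_1$ *admits* $w$ if there are $DF(z)\in L_1$ with
$$|F(y)-F(z)-\langle DF(z),y-z\rangle|\le w(\delta)\qquad\text{whenever }\|y-z\|_1<\delta. \tag{2.1}$$
A uniformly differentiable $L$ admits $w(\delta)=w_L(\max(n,m)\delta)$. For this $w$ we put
$$\kappa=\liminf_{\delta\to0}w(\delta)/\theta(\delta)=\max(n,m)^{3/2}\kappa(L). \tag{2.2}$$
The restrictions of a derivative to $X_1$ and $X_2$ are denoted by $D_1$ and $D_2$.

## 3. THE RELAXED PROBLEM

**LEMMA 3.1.** *Let $F$, defined on $K^0$ or on $K$, admit a modulus $w$.*

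(i) *If $\|y-z\|_1\le\delta$ and $\nu(E)\le\delta$, then $\int_E|DF(y)-DF(z)|\,d\nu\le4w(3\delta)$.*

(ii) *The function $F$ and the $L_1$-valued map $DF$ are bounded and uniformly continuous. The range of $DF$ is uniformly integrable.*

(iii) *For each $\varepsilon>0$ there is $\tau>0$ with the following property. Suppose that a random point $z$ of the domain has independent restrictions to finitely many disjoint sets of measure at most $\tau$, and is nonrandom elsewhere. Then $\mathbb E|F(z)-\mathbb EF(z)|\le\varepsilon$.*

*Proof.* (i) Let $E^+=E\cap\{DF(y)>DF(z)\}$ and $E^-=E\setminus E^+$. Let $z^\pm$ equal $I_{E^\pm}$ on $E$ and $z$ elsewhere. Both points are within $2\delta$ of $y$ and of $z$. By (2.1), each of the numbers
$$\langle DF(y),z^+-z^-\rangle,\qquad\langle DF(z),z^+-z^-\rangle$$
is within $2w(3\delta)$ of $F(z^+)-F(z^-)$. Their difference is the integral in (i).

(ii) For small $\delta$, partition $X_1\sqcup X_2$ into at most $3/\delta$ cells of measure at most $\delta$. Summing (i) over the cells gives
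$$\|DF(y)-DF(z)\|_1\le12w(3\delta)/\delta\qquad\text{if }\|y-z\|_1\le\delta .$$
So $DF$ is uniformly continuous. Setting $z$ to zero on one cell after another joins $z$ to $0$ in at most $3/\delta$ steps of length at most $\delta$. Hence $DF$ is bounded, and (i) gives
$$\int_E|DF(z)|\,d\nu\le\int_E|DF(0)|\,d\nu+12w(3\delta)/\delta\qquad\text{if }\nu(E)\le\delta .$$
This proves uniform integrability. Since $|y-z|\le1$, it follows that $\langle DF(z),y-z\rangle\to0$ uniformly as $\|y-z\|_1\to0$. So $F$ is uniformly continuous by (2.1), and the same chains show that it is bounded.

(iii) By (ii), the $\lambda$-Lipschitz functions $F_\lambda(z)=\inf_y[F(y)+\lambda\|y-z\|_1]$ converge uniformly to $F$ as $\lambda\to\infty$. By Theorem 2.3 the variance of $F_\lambda(z)$ is at most $\lambda^2\tau$. Choose first $\lambda$ and then $\tau$. ∎

The next construction follows the idea of Owen's multilinear extension [16] and of the ideal sets of Aumann and Shapley [3].

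**THEOREM 3.1** (Relaxation). *Let $L$ be a $B$-saddle function of order $b\ge0$ that admits a modulus $w$. Then $L$ and $DL$ have extensions $\bar L$ and $D\bar L$ to $K$ with the following properties.*

(i) *$\bar L$ admits $w$, with derivative $D\bar L$.*

(ii) *For $f,f'\in K_1$ and $g,g'\in K_2$,*
$$\bar L(f',g)<\bar L(f,g)\ \Longrightarrow\ \langle D_1\bar L(f,g),f'-f\rangle\le b[\bar L(f',g)-\bar L(f,g)], \tag{3.1}$$
$$\bar L(f,g')>\bar L(f,g)\ \Longrightarrow\ \langle D_2\bar L(f,g),g'-g\rangle\ge b[\bar L(f,g')-\bar L(f,g)]. \tag{3.2}$$

(iii) *$\bar L$ is quasiconvex and weakly lower semicontinuous in $f$, and quasiconcave and weakly upper semicontinuous in $g$. There are $(f^*,g^*)\in K$ and $v\in\mathbb R$ such that*
$$\bar L(f^*,g)\le v\le\bar L(f,g^*)\qquad\text{for all }(f,g)\in K. \tag{3.3}$$

*Proof.* For each $N$, partition $X_1$ and $X_2$ into cells $P$ of measure $1/N$. Take independent random variables $\xi_P$, uniform on $(0,1)$. For $z\in K$ let $z^N$ be the indicator that equals $1$ at $s\in P$ exactly when $\xi_P<z(s)$. Its restriction to $P$ is a right-continuous $L_1$-valued function of $\xi_P$, so $z^N$ is a random element of $K^0$. We have $\mathbb Ez^N=z$, and $z^N=z$ if $z\in K^0$.

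Fix a free ultrafilter on the positive integers; all limits in this proof are taken along it. Define
$$\bar L(z)=\lim\mathbb E\,L(z^N),\qquad D\bar L(z)=\text{weak-}\lim\mathbb E\,DL(z^N).$$
These limits exist by Lemma 3.1(ii) and the Dunford–Pettis theorem, and they extend $L$ and $DL$.

Let $z^{N,P}$ be $z^N$ set to zero on $P$. It is independent of $\xi_P$, so for $y\in K$,
$$\mathbb E\int_PDL(z^{N,P})(y^N-y)\,d\nu=0 .$$
By Lemma 3.1(i), replacing $z^{N,P}$ by $z^N$ changes this integral by at most $4w(3/N)$. There are $2N$ cells, so
$$|\mathbb E\langle DL(z^N),y^N-y\rangle|\le8Nw(3/N)\to0.$$
Using this for $y$ and for $z$ in place of $y$, we obtain
$$\lim\mathbb E\langle DL(z^N),y^N-z^N\rangle=\langle D\bar L(z),y-z\rangle. \tag{3.4}$$

(i) The variable $\|y^N-z^N\|_1$ has mean $\|y-z\|_1$ and variance at most $2/N$. If $\|y-z\|_1<\delta$, then (2.1) holds for $L$ at $y^N,z^N$ with probability tending to one. The terms on its left side are uniformly bounded. Taking expectations and using (3.4) gives (i).

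(ii) Let $y=(f',g)$ and $z=(f,g)$ satisfy $\bar L(y)<\bar L(z)$. Then $y^N$ and $z^N$ agree on $X_2$. By Lemma 3.1(iii), $L(y^N)<L(z^N)$ with probability tending to one. On that event $B$-vexity gives
$$\langle DL(z^N),y^N-z^N\rangle\le b[L(y^N)-L(z^N)].$$
Passing to the limit as in (i) gives (3.1). The proof of (3.2) is symmetric.

(iii) Put $\psi(t)=\bar L((1-t)f+tf',g)$. If $\psi(t)>\max(\psi(0),\psi(1))$, then (3.1), applied toward both endpoints, gives $\psi'(t)=0$. So $\psi$ is constant on each component of the open set of such $t$. Continuity at the endpoints of a component shows that this set is empty. Thus $\bar L(\cdot,g)$ is quasiconvex. Its sublevel sets are convex and norm closed, hence weakly closed. The second variable is treated in the same way, and Theorem 2.1 gives (3.3). ∎

## 4. ROUNDING TO SETS

We begin with an inequality on the discrete cube. Like the metric $X_p$ inequalities studied by Naor [14], it concerns increments over groups of coordinates. Here their size on small sets bounds the spread of the function.

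For $G:\{0,1\}^M\to L_1(X_2)$ write
$$[G]=\mathbb E\|G(x)\|_1,\qquad\sigma(G)=\mathbb E\|G(x)-G(x')\|_1,$$
where $x,x'$ are independent and uniform. Addition modulo $2$ is denoted by $\oplus$, and $e_i$ is the $i$th unit vector.

**LEMMA 4.1.** *Let $k\ge1$ be an integer, $\delta=8^{-k}$ and $M=k8^k$. Suppose that $H:\{0,1\}^M\to L_1(X_2)$ satisfies*
$$\int_E|H(x)-H(x')|\,d\nu\le a \tag{4.1}$$
*whenever $\nu(E)\le\delta$ and $x,x'$ differ in at most $k$ coordinates. Then $\sigma(H)\le Ca/\theta(\delta)$.*

*Proof.* For $I\subset\{1,\dots,M\}$ let $G^I(x)$ be the pointwise maximum of $G(x)$ and the functions $G(x\oplus e_i)$, $i\in I$.

*Step 1.* We show that there is an absolute $c>0$ such that, for every $G$, one can find $j\in\{1,\dots,2k\}$ and $I$ with
$$|I|\le2^{j-1},\qquad[G^I-G]\ge cj\,\sigma(G)/\sqrt M. \tag{4.2}$$
Put $q_j(\rho)=1-(1-\rho)^{2^{j-1}}$ and $\alpha_j=4\sqrt j\,2^{-j/4}$. We claim that
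$$\sqrt\rho\le\sum_{j=1}^{2k}\alpha_jq_j(\rho)\qquad\text{for }\rho\in\{0,1/M,\dots,1\}. \tag{4.3}$$
If $\rho>4^{-k}$, choose $j\le2k$ with $2^{-j}<\rho\le2^{1-j}$. Then $q_j(\rho)\ge1-e^{-1/2}>\sqrt2/4$, so
$$\sqrt\rho\le4\cdot2^{-j/2}q_j(\rho)\le\alpha_jq_j(\rho).$$
If $1/M\le\rho\le4^{-k}$, then $q_{2k}(\rho)\ge1-\exp(-4^k\rho/2)\ge4^k\rho/4$, so
$$\sqrt\rho\le\rho\sqrt M\le4\sqrt k\,2^{-k/2}q_{2k}(\rho)\le\alpha_{2k}q_{2k}(\rho).$$
This proves (4.3).

Let $I_j$ be the set of values of $2^{j-1}$ independent uniform draws from $\{1,\dots,M\}$. For $s\in X_2$ and $t\in\mathbb R$ put $U=U(s,t)=\{x:G(x)(s)\le t\}$. For fixed $x$, the probability that
$$G(x)(s)\le t<G^{I_j}(x)(s)$$
is $q_j(h_U(x)/M)$. Integrating over $x,t,s$ and using (4.3) and Theorem 2.2, we get
$$\sum_{j=1}^{2k}\alpha_j\,\mathbb E_{I_j}[G^{I_j}-G]\ge\sqrt{\frac2M}\iint\mathbb P(U)(1-\mathbb P(U))\,dt\,d\nu=\frac{\sigma(G)}{\sqrt{2M}} .$$
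Hence (4.2) holds with $c=(\sqrt2\sum_{j\ge1}j\alpha_j)^{-1}$.

*Step 2.* Put $H_0=H$. Apply Step 1 to $G=H_{i-1}$, call the resulting index $j_i$, and put $H_i=G^I$. Stop at the first $l$ with $j_1+\dots+j_l\ge k$. Then $l\le k$ and $j_1+\dots+j_l<3k$. Therefore
$$H_l(x)=\max_{y\in V}H(x\oplus y),$$
where $V$ contains $0$, each $y\in V$ has at most $k$ nonzero coordinates, and $|V|\le2^{j_1+\dots+j_l}\le1/\delta$.

Fix $x$ and let $\Delta_y=|H(x\oplus y)-H(x)|$ for $y\in V$. The set $\{\Delta_y>a/\delta\}$ has measure at most $\delta$, since otherwise a subset of measure $\delta$ would violate (4.1). So the integral of $\Delta_y$ over this set is at most $a$, and
$$\int\max_{y\in V}\Delta_y\,d\nu\le a/\delta+|V|a\le2a/\delta .$$
Thus $\Delta:=[H_l-H]\le2a/\delta$.

Since $H\le H_i\le H_l$, we have $\sigma(H_i)\ge\sigma(H)-2\Delta$. The increments $H_i-H_{i-1}$ are nonnegative, so summing (4.2) gives
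$$\Delta\ge ck\,(\sigma(H)-2\Delta)^+/\sqrt M .$$
As $\sqrt M/k=(k\delta)^{-1/2}\ge1$, we conclude that $\sigma(H)\le Ca\,\delta^{-3/2}k^{-1/2}$. Since $\log(1/\delta)=k\log8$, the lemma follows. ∎

For $f\in K_1$ and measurable $E\subset X_1$, let $\mathcal R(f,E)$ be the set of $u\in K_1$ that are $\{0,1\}$-valued on $E$ and equal to $f$ elsewhere. Let $\mathcal F$ be the space of uniform limits of functions on $K_1$ that admit some modulus. It is a vector space. It is also stable under the substitution $u\mapsto I_Eu+I_{X_1\setminus E}f$, for fixed $E$ and $f$.

**LEMMA 4.2.** *If $F\in\mathcal F$, then $F(f)$ lies in the closure of $F(\mathcal R(f,E))$.*

*Proof.* We may assume that $F$ admits a modulus $w'$. Split $E$ into $N$ cells of measure at most $1/N$, and change $f$ on one cell after another. Let $u$ be the current function and $P$ the next cell. Since $\nu$ is atomless, there is $P'\subset P$ with
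$$\int_{P'}DF(u)\,d\nu=\int_PDF(u)\,u\,d\nu .$$
Replace $u$ by $I_{P'}$ on $P$. This changes $F$ by at most $w'(2/N)$. The total change is at most $Nw'(2/N)$, which tends to $0$. ∎

**THEOREM 4.1** (Rounding). *Let $\bar L$ be a function on $K$ that admits a modulus $w$, and suppose that $\kappa=\liminf_{\delta\to0}w(\delta)/\theta(\delta)$ is finite. Let $f\in K_1$, let $E\subset X_1$ be measurable, and let $g_1,\dots,g_p\in K_2$. For each $\varepsilon>0$ there is $u\in\mathcal R(f,E)$ with*
$$\sum_{i=1}^p\Big(|\bar L(u,g_i)-\bar L(f,g_i)|+\|D_2\bar L(u,g_i)-D_2\bar L(f,g_i)\|_1\Big)\le Cp(\kappa+\varepsilon).$$

*Proof.* Put
$$J(u)=\big(\bar L(u,g_i),D_2\bar L(u,g_i)\big)_{i\le p}\in(\mathbb R\times L_1(X_2))^p,$$
and give this space the sum norm. For $g\in K_2$, the function $u\mapsto\langle D_2\bar L(u,g_i),g-g_i\rangle$ is the uniform limit, as $t\downarrow0$, of
$$t^{-1}[\bar L(u,g_i+t(g-g_i))-\bar L(u,g_i)],$$
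the error being at most $w(2t)/t$. The functions $g-g_i$ span $L_\infty(X_2)$. Hence the composition of $J$ with any continuous linear functional belongs to $\mathcal F$.

There are arbitrarily large $k$ such that $\delta=8^{-k}$ satisfies
$$w(3\delta)\le24^{3/2}(\kappa+\varepsilon)\theta(\delta). \tag{4.4}$$
Indeed, take a small $\delta_0$ with $w(\delta_0)\le(\kappa+\varepsilon)\theta(\delta_0)$, and choose $k$ with $3\delta\le\delta_0<24\delta$. Fix such a $k$ and put $M=k8^k$. We take $k$ so large that $1/M\le\tau$, where $\tau$ is given by Lemma 3.1(iii) for $\bar L$ and $\varepsilon$. Split $E$ into sets $E_1,\dots,E_M$ of measure at most $1/M$.

We choose inductively independent random indicators $\zeta_j$ on $E_j$, each taking finitely many values. Let $u_j$ equal $\zeta_1,\dots,\zeta_j$ on $E_1,\dots,E_j$ and $f$ elsewhere, with $u_0=f$. Once the law of $u_{j-1}$ is fixed, define
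$$J_j(u)=\mathbb E\,J(I_{E_j}u+I_{X_1\setminus E_j}u_{j-1}).$$
By Lemma 4.2, no continuous linear functional strictly separates $J_j(f)=\mathbb EJ(u_{j-1})$ from $J_j(\mathcal R(f,E_j))$. So this point lies in the closed convex hull of that set. We can therefore choose the law of $\zeta_j$ so that
$$\|\mathbb EJ(u_j)-\mathbb EJ(u_{j-1})\|\le\varepsilon/M.$$
The random function $u=u_M\in\mathcal R(f,E)$ then satisfies
$$\|\mathbb EJ(u)-J(f)\|\le\varepsilon. \tag{4.5}$$
By the choice of $M$, it also satisfies
$$\mathbb E|\bar L(u,g_i)-\mathbb E\bar L(u,g_i)|\le\varepsilon,\qquad i=1,\dots,p. \tag{4.6}$$

Let $u'$ be an independent copy of $u$. For $x\in\{0,1\}^M$ let $u^x$ equal $u'$ on the sets $E_j$ with $x_j=1$, and $u$ elsewhere. Fix $i,u,u'$ and put $H(x)=D_2\bar L(u^x,g_i)$. Changing at most $k$ coordinates of $x$ moves $u^x$ by at most $k/M=\delta$. So Lemma 3.1(i) gives (4.1) with $a=4w(3\delta)$. By Lemma 4.1 and (4.4), $\sigma(H)\le C(\kappa+\varepsilon)$.

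If $\bar x$ is the vertex opposite to $x$, the triangle inequality gives $\mathbb E_x\|H(x)-H(\bar x)\|_1\le2\sigma(H)$. For each $x$, the pair $(u^x,u^{\bar x})$ has the law of $(u,u')$. Jensen's inequality now gives
$$\mathbb E\|D_2\bar L(u,g_i)-\mathbb ED_2\bar L(u,g_i)\|_1\le\mathbb E\|D_2\bar L(u,g_i)-D_2\bar L(u',g_i)\|_1\le C(\kappa+\varepsilon).$$
Together with (4.5) and (4.6), this yields $\mathbb E\|J(u)-J(f)\|\le Cp(\kappa+\varepsilon)$. Some value of $u$ is therefore as required. ∎

## 5. MINIMAX THEOREMS

Theorem 4.1 controls the payoff at replies fixed before the rounding, whereas the opponent in (P) replies after seeing it. We shall round a small piece at a time while keeping the payoff below a slowly increasing function of $\|g\|_2$. Quasiconcavity then forces the worst new reply to lie near one that can be fixed in advance.

**THEOREM 5.1** (Strong Duality). *If $L$ is a uniformly differentiable $B$-saddle function and $\kappa(L)=0$, then*
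$$\inf_{S\in A^n}\sup_{T\in A^m}L(S,T)=\sup_{T\in A^m}\inf_{S\in A^n}L(S,T).$$

*Proof.* Take $\bar L,f^*,g^*,v$ from Theorem 3.1 with $b=0$. It suffices to prove $\inf(\mathrm P)\le v$. The same argument, applied to $-\bar L$ with the variables exchanged, then gives $\sup(\mathrm D)\ge v$.

Fix $\varepsilon>0$. By Lemma 3.1(ii) we can choose successively $r_0,\eta,\tau>0$ such that
$$\bar L(f,g)\le\bar L(f,0)+\varepsilon\qquad\text{if }\|g\|_2\le r_0, \tag{5.1}$$
$$\|D_2\bar L(f,g)-D_2\bar L(f,g')\|_1\le\varepsilon r_0/2\qquad\text{if }\|g-g'\|_2\le3\eta, \tag{5.2}$$
$$|\bar L(f,g)-\bar L(f',g)|\le\varepsilon\eta^2\qquad\text{if }\|f-f'\|_1\le\tau. \tag{5.3}$$
Put $\beta(r)=v+2\varepsilon+\varepsilon r$. Call $f\in K_1$ *admissible* if
$$\bar L(f,0)<v+\varepsilon\qquad\text{and}\qquad\bar L(f,g)<\beta(\|g\|_2)\quad\text{for all }g\in K_2. \tag{5.4}$$
By (3.3), $f^*$ is admissible.

*Claim. If $f$ is admissible, $E\subset X_1$ and $\nu(E)\le\tau$, then some member of $\mathcal R(f,E)$ is admissible.*

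Apply the claim successively to the cells of a finite partition of $X_1$ into sets of measure at most $\tau$. This produces an admissible indicator $I_S$. For it, $\sup_TL(S,T)\le v+3\varepsilon$, which proves the theorem.

Suppose that the claim fails for $f$ and $E$. Apply Theorem 4.1, with $\kappa=0$, to longer and longer initial segments of a dense sequence in $K_2$. By uniform continuity we obtain $u_N\in\mathcal R(f,E)$ such that $\phi_N=\bar L(u_N,\cdot)$ and $\phi=\bar L(f,\cdot)$ satisfy
$$\phi_N(g)\to\phi(g),\qquad\|D\phi_N(g)-D\phi(g)\|_1\to0\qquad\text{for every }g\in K_2. \tag{5.5}$$
We may assume $\phi_N(0)<v+\varepsilon$ for all $N$. Each $u_N$ then violates the second condition in (5.4).

*Step 1: a violating reply with a large derivative.* The function $\phi_N-\varepsilon\|\cdot\|_2$ is weakly upper semicontinuous, so it attains its maximum on $K_2$ at some $g_N$. With $r_N=\|g_N\|_2$ we have $\phi_N(g_N)\ge\beta(r_N)$. By (5.1), $r_N>r_0$. Comparing $g_N$ with $(1-t)g_N$ and letting $t\downarrow0$ gives
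$$\|D\phi_N(g_N)\|_1\ge\langle D\phi_N(g_N),g_N\rangle\ge\varepsilon r_N\ge\varepsilon r_0 .$$
Pass to a subsequence with $r_N\to r\in[r_0,1]$. Put
$$K_2(r)=\{g\in K_2:\|g\|_2\le r\},\qquad h_N=\min(1,r/r_N)\,g_N\in K_2(r).$$
Since $\|h_N-g_N\|_2\to0$, uniform continuity gives
$$\liminf\phi_N(h_N)\ge\beta(r),\qquad\liminf\|D\phi_N(h_N)\|_1\ge\varepsilon r_0. \tag{5.6}$$

*Step 2: the replies $h_N$ stay near one fixed reply.* Let $g_0$ maximize $\phi$ on the weakly compact set $K_2(r)$, and put $m_N=(g_0+h_N)/2$. Admissibility of $f$, quasiconcavity of $\phi$, (5.3) and (5.6) give
$$\beta(\|m_N\|_2)>\phi(m_N)\ge\phi(h_N)\ge\beta(r)-\varepsilon\eta^2-o(1).$$
Thus $\|m_N\|_2\ge r-\eta^2-o(1)$. Also $\|m_N\|_2\le r\le1$. By the parallelogram law,
$$\|h_N-g_0\|_2^2\le4r^2-4\|m_N\|_2^2\le8\eta^2+o(1).$$
Now (5.2), (5.5) and (5.6) show that $\ell=D\phi(g_0)$ satisfies $\|\ell\|_1\ge\varepsilon r_0/2>0$.

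*Step 3: the contradiction.* We use a perturbed form of the argument of Arrow and Enthoven [1]. Since $g_0$ is a maximizer, $\langle\ell,g-g_0\rangle\le0$ on $K_2(r)$. This set contains $rK_2$, and $\ell\ne0$. So $\langle\ell,\hat g-g_0\rangle<0$ for some $\hat g\in K_2(r)$.

We have
$$\lim\phi_N(g_0)=\phi(g_0)<\beta(r)\le\liminf\phi_N(h_N).$$
By uniform continuity there is a fixed $t\in(0,1)$ such that $h_N'=(1-t)h_N+t\hat g$ satisfies $\phi_N(h_N')>\phi_N(g_0)$ for all large $N$. Then (3.2) yields
$$0\le\langle D\phi_N(g_0),h_N'-g_0\rangle\le t\langle\ell,\hat g-g_0\rangle+\|D\phi_N(g_0)-\ell\|_1 .$$
By (5.5) the right side is eventually negative. This contradiction proves the claim. ∎

**THEOREM 5.2** (Estimate of the Gap). *If $L$ is a uniformly differentiable $B$-saddle function of order $b\in(0,1]$, then*
$$\operatorname{gap}(L)\le C\max(n,m)^{3/2}\,\kappa(L)/b .$$

*Proof.* Assume $\kappa(L)<\infty$, and take $\bar L,f^*,g^*,v$ from Theorem 3.1. Apply Theorem 4.1 with $f=f^*$, $E=X_1$, $p=1$ and $g_1=g^*$, obtaining an indicator $u=I_S$.

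By (3.3), $\langle D_2\bar L(f^*,g^*),I_T-g^*\rangle\le0$ for all $T$. If $L(S,T)>\bar L(u,g^*)$, then (3.2) gives
$$b[L(S,T)-\bar L(u,g^*)]\le\langle D_2\bar L(u,g^*),I_T-g^*\rangle\le\|D_2\bar L(u,g^*)-D_2\bar L(f^*,g^*)\|_1 .$$
Since $\bar L(f^*,g^*)=v$ and $b\le1$, it follows that $L(S,T)\le v+C(\kappa+\varepsilon)/b$ for every $T$. Hence $\inf(\mathrm P)\le v+C\kappa/b$. Symmetrically, $\sup(\mathrm D)\ge v-C\kappa/b$. Now use (2.2). ∎

From here on, norms and pairings refer to $\mu$. The next example uses the classical Gaussian embedding of $L_2$ in $L_1$. It plays the part of the random matrix in [4].

**THEOREM 5.3** (Failure at the Threshold). *For all $n,m\ge1$ there is a $B$-saddle function $L$, both convex and concave in each of $S$ and $T$, such that*
$$w_L(\delta)\le2\delta^{3/2}\big(1+\sqrt{2\log(1/\delta)}\big)\quad(0<\delta<1),\qquad\operatorname{gap}(L)=1/\sqrt{2\pi}.$$

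*Proof.* The function may ignore all but one set of each player, so we take $n=m=1$. Since $\mu$ is atomless, $X$ carries independent standard Gaussian variables $\gamma_1,\gamma_2,\dots$. Let $(\chi_j)$ be an orthonormal basis of $L_2$, and define the white noise
$$\Gamma h=\sum_j\langle\chi_j,h\rangle\gamma_j .$$
Then $\Gamma$ is an isometry of $L_2$ into itself, and $\Gamma h$ is a centred Gaussian variable of variance $\|h\|_2^2$. Put
$$L(S,T)=\int_T\Gamma(2I_S-1)\,d\mu .$$
With $D_1L=2\Gamma^*I_T$ and $D_2L=\Gamma(2I_S-1)$, the remainder between $(S,T)$ and $(S',T')$ is
$$2\langle\Gamma(I_{S'}-I_S),I_{T'}-I_T\rangle .$$
It vanishes when only one variable changes, so $L$ is convex and concave in each variable.

Let $\gamma$ be standard Gaussian and $\mu(E)\le\delta$. Taking $\lambda=\sqrt{2\log(1/\delta)}$, we have
$$\int_E|\gamma|\,d\mu\le\lambda\delta+\sqrt{2/\pi}\,e^{-\lambda^2/2}\le\delta\big(1+\sqrt{2\log(1/\delta)}\big). \tag{5.7}$$
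If the two pairs are within distance $\delta$, then $\|I_{S'}-I_S\|_2\le\sqrt\delta$ and $\mu(T\Delta T')\le\delta$. So (5.7) gives the bound on $w_L$.

For every $S$ the variable $\Gamma(2I_S-1)$ is standard Gaussian. Hence $\sup_TL(S,T)=1/\sqrt{2\pi}$. On the other hand, $L(X\setminus S,T)=-L(S,T)$ and $L(S,\emptyset)=0$, so $\sup_T\inf_SL=0$. ∎

**COROLLARY 5.1** (The Threshold). *Fix $n,m\ge1$, and let $\omega$ be a positive function with $\omega(\delta)=o(\delta)$ as $\delta\to0$. The following are equivalent.*

(i) *Every $B$-saddle function with $w_L=O(\omega)$ has gap zero.*

(ii) *Every differentiable function with $w_L=O(\omega)$ that is both convex and concave in each of $S$ and $T$ has gap zero.*

(iii) $\liminf_{\delta\to0}\omega(\delta)/\theta(\delta)=0$.

*Proof.* Theorem 5.1 shows that (iii) implies (i), and (i) contains (ii). If (iii) fails, then $\theta=O(\omega)$, and Theorem 5.3 contradicts (ii). ∎

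*Remark* 5.1. For $\alpha>1$, a uniform remainder $O(d^\alpha)$ thus guarantees the minimax equality exactly when $\alpha\ge3/2$. Positive multiples of the function in Theorem 5.3 show that, for $b=1$ and fixed $n,m$, Theorem 5.2 is sharp up to its constant.

*Remark* 5.2. Exact saddle points need not exist in Theorem 5.1. Let $(E_j)$ be dense in $A$, and put
$$L(S,T)=\sum_{j\ge1}2^{-j}\langle I_{E_j},2I_S-1\rangle^2.$$
This function is convex in $S$, constant in $T$, and has $w_L(\delta)\le4\delta^2$. It is everywhere positive and has infimum zero.

*Remark* 5.3. The hypotheses of Theorem 5.1 do not imply that $L$ has a jointly weakly continuous extension to $K$. Consider
$$L(S,T)=\sum_j\langle\gamma_j,I_S\rangle\langle\gamma_j,I_T\rangle .$$
Applying (5.7) to unit vectors in the span of the $\gamma_j$ gives $w_L(\delta)=O(\delta^2\log(1/\delta))$. The indicators of $S_j=\{\gamma_j>0\}$ and of $X\setminus S_j$ both tend weakly to $1/2$. Yet $L(S_j,S_j)=1/(2\pi)$, while $L(S_j,X\setminus S_j)=-1/(2\pi)$.

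## 6. SPECIAL CASES

We first treat a two-player form of the fractional problem in [6, Section 6].

**COROLLARY 6.1.** *Let $F$ and $G$ be differentiable and $d$-Lipschitz on $A^n\times A^m$, with $w_F+w_G=o(\theta)$. Suppose that*

(i) *$F\ge0$, and $F$ is convex in $S$ and concave in $T$;*

(ii) *$\inf G>0$, and $G$ is concave in $S$ and convex in $T$.*

*Then $\operatorname{gap}(F/G)=0$.*

*Proof.* Put $L=F/G$ and $DL=(DF-L\,DG)/G$. For $Z,Z'\in A^{n+m}$,
$$\frac{G(Z')}{G(Z)}[L(Z')-L(Z)]=\langle DL(Z),I_{Z'}-I_Z\rangle+\frac{W_F(Z,Z')-L(Z)W_G(Z,Z')}{G(Z)} .$$
The function $L$ is bounded and Lipschitz. Replacing $G(Z')/G(Z)$ by $1$ therefore changes the left side by $O(d(Z,Z')^2)$, and so $w_L=o(\theta)$.

The last term is nonnegative when only $S$ changes and nonpositive when only $T$ changes. Thus $L$ is a $B$-saddle function, with the kernel $G(Z')/G(Z)$ of [6, Lemma 6.1]. Theorem 5.1 applies. ∎

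Next consider a multiobjective program with a continuum of constraints,
$$\text{(CVP)}\qquad\text{V-min}\,[Q_1(S),\dots,Q_p(S)]\quad\text{subject to}\quad H(S)\le0\ \text{ a.e. on }X,$$
where V-min denotes vector minimization and $H:A^n\to L_1$. For weights $\lambda_i>0$ and a penalty parameter $c>0$ put
$$L(S,T)=\sum_{i=1}^p\lambda_iQ_i(S)+c\int_TH(S)\,d\mu,\qquad T\in A .$$

**COROLLARY 6.2.** *Suppose that this $L$ is uniformly differentiable, $\kappa(L)=0$, and each $L(\cdot,T)$ is $B$-vex. Then*
$$\inf_S\Big[\sum_i\lambda_iQ_i(S)+c\|H(S)^+\|_1\Big]=\sup_T\inf_SL(S,T).$$

*Proof.* The function $L$ is affine in $T$, and the bracket equals $\sup_TL(S,T)$. Apply Theorem 5.1. ∎

Under these hypotheses, multipliers taking only the values $0$ and $c$ give a dual with no gap for the weighted and penalized form of (CVP).

Finally, Theorem 4.1 yields a convexity theorem of Lyapunov type. Familiar theorems of this kind assume a Bochner density (Uhl's theorem; see [9, Chapter IX]) or restrict the range space (see, for example, [15]). The following one assumes instead a bound on small rectangles.

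**COROLLARY 6.3.** *Let $\Lambda:A\to L_1$ be countably additive, and suppose that*
$$\sup\Big\{\Big|\int_T\Lambda(S)\,d\mu\Big|:\mu(S)\le\delta,\ \mu(T)\le\delta\Big\}=o(\theta(\delta)).$$
*Then the norm closure of $\Lambda(A)$ is convex. The conclusion can fail if $o(\theta)$ is replaced by $O(\theta)$.*

*Proof.* If $\mu(S)=0$, split $X$ into $O(1/\delta)$ sets of measure at most $\delta$ on which $\Lambda(S)$ has constant sign. This gives $\|\Lambda(S)\|_1=o(\theta(\delta)/\delta)$, so $\Lambda(S)=0$. Hence, for each $T$, the measure $S\mapsto L(S,T):=\int_T\Lambda(S)\,d\mu$ has a density $h_T$.

With $D_1L=h_T$ and $D_2L=\Lambda(S)$, the remainder of $L$ is a signed sum of four integrals of the kind in the hypothesis. So $w_L=o(\theta)$, and $L$ is affine in each variable.

Let $f=(I_R+I_S)/2$. The construction in Theorem 3.1 gives, for every $T$,
$$\langle D_2\bar L(f,0),I_T\rangle=\lim\mathbb E\langle h_T,f^N\rangle=\langle h_T,f\rangle .$$
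Therefore $D_2\bar L(f,0)=(\Lambda(R)+\Lambda(S))/2$. By Theorem 4.1 this midpoint is a norm limit of values of $\Lambda$, which proves convexity of the closure.

For the last assertion take $\Lambda(S)=\Gamma I_S$. By (5.7) it satisfies the bound $O(\theta)$. However, $\|\Lambda(S)-\frac12\Lambda(X)\|_1=1/\sqrt{2\pi}$ for every $S$. ∎

## 7. CONCLUSION

We have determined which uniform bounds $\omega(\delta)=o(\delta)$ on the first-order remainder force the minimax equality for functions that are $B$-vex in one tuple of sets and $B$-cave in another. The dividing order is $\delta^{3/2}\sqrt{\log(1/\delta)}$. It is the same for arbitrary positive kernels as for functions affine in each variable, and white noise attains it.

Two questions remain open here. We do not know whether the factor $1/b$ in Theorem 5.2 can be removed. Nor do we know whether Theorem 5.1 holds when the remainder is $o(\theta)$ at each point but not uniformly.

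## REFERENCES

1. K. J. Arrow and A. C. Enthoven, Quasi-concave programming, *Econometrica* **29** (1961), 779–800.
2. R. J. Aumann, Y. Katznelson, R. Radner, R. W. Rosenthal, and B. Weiss, Approximate purification of mixed strategies, *Math. Oper. Res.* **8** (1983), 327–341.
3. R. J. Aumann and L. S. Shapley, "Values of Non-Atomic Games," Princeton Univ. Press, Princeton, 1974.
4. Y. Azrieli and E. Shmaya, Lipschitz games, *Math. Oper. Res.* **38** (2013), 350–357; arXiv:1107.1520.
5. C. R. Bector and C. Singh, *B*-vex functions, *J. Optim. Theory Appl.* **71** (1991), 237–253.
6. C. R. Bector and M. Singh, Duality for multiobjective *B*-vex programming involving *n*-set functions, *J. Math. Anal. Appl.* **202** (1996), 701–726.
7. S. Boucheron, G. Lugosi, and P. Massart, "Concentration Inequalities," Oxford Univ. Press, Oxford, 2013.
8. H. W. Corley, Optimization theory for *n*-set functions, *J. Math. Anal. Appl.* **127** (1987), 193–205.
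9. J. Diestel and J. J. Uhl, Jr., "Vector Measures," Amer. Math. Soc., Providence, 1977.
10. A. Dvoretzky, A. Wald, and J. Wolfowitz, Elimination of randomization in certain statistical decision procedures and zero-sum two-person games, *Ann. Math. Statist.* **22** (1951), 1–21.
11. J. Kahn and J. Park, An isoperimetric inequality for the Hamming cube and some consequences, arXiv:1909.04274.
12. P. Manns, M. Hahn, C. Kirches, S. Leyffer, and S. Sager, On convergence of binary trust-region steepest descent, *J. Nonsmooth Anal. Optim.* **4** (2023).
13. R. J. T. Morris, Optimal constrained selection of a measurable subset, *J. Math. Anal. Appl.* **70** (1979), 546–562.
14. A. Naor, Discrete Riesz transforms and sharp metric $X_p$ inequalities, *Ann. of Math.* **184** (2016), 991–1016.
15. A. Novikova, Lyapunov theorem for *q*-concave Banach spaces, arXiv:1310.4663.
16. G. Owen, Multilinear extensions of games, *Management Sci.* **18** (1972), 64–79.
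17. M. Sion, On general minimax theorems, *Pacific J. Math.* **8** (1958), 171–176.
18. M. Talagrand, Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem, *Geom. Funct. Anal.* **3** (1993), 295–314.
19. G. J. Zalmai, Sufficiency criteria and duality for nonlinear programs involving *n*-set functions, *J. Math. Anal. Appl.* **149** (1990), 322–338.
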